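# A SHORT PROOF THAT TILTED STABLE VARIATES CAN BE GENERATED IN UNIFORMLY BOUNDED EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye (2009) proved that the exponentially tilted unilateral stable law can be sampled exactly in an expected time that is bounded over all indices $\alpha\in(0,1)$ and all tilts $\lambda\ge0$. We give a short proof, based on a generator with one loop and no case distinctions. Each iteration uses four uniform variates, and the expected number of iterations is exactly $1+4/\pi<2.28$ for all $\alpha$ and $\lambda$. The earlier bounds were about $8.11$ for double rejection and $4.22$ for the method of Qu, Dassios and Zhao. The proof needs only Kanter's representation and two elementary inequalities. The same tools give Devroye's results on polynomial tilting.

KEYWORDS AND PHRASES. Random variate generation. Tempered stable distribution. Kanter's representation. Rejection method. Level sets. Expected time analysis.

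## Introduction

Fix $\alpha\in(0,1)$ and write $\bar\alpha=1-\alpha$. Let $S_\alpha$ be the positive stable random variable with $\mathbf E\{e^{-\lambda S_\alpha}\}=e^{-\lambda^\alpha}$ for $\lambda\ge0$, and let $g_\alpha$ be its density. On the strip $\Omega=(0,\pi)\times(0,\infty)$, define

$$
K(u,y)=\alpha\,\rho(u)^{1/\alpha}\left(\frac{\bar\alpha}{y}\right)^{\bar\alpha/\alpha},
\qquad\text{where}\qquad
\rho(u)=\frac1{\sin u}\left(\frac{\sin\alpha u}{\alpha}\right)^{\alpha}\left(\frac{\sin\bar\alpha u}{\bar\alpha}\right)^{\bar\alpha}.
$$

Kanter (1975, Corollary 4.1) showed that

$$
S_\alpha\stackrel{\mathcal L}{=}K(U,E), \tag{1}
$$

where $U$ is uniform on $(0,\pi)$ and $E$ is an independent standard exponential. This identity is the starting point of Devroye (2009) as well, and it is the only result on stable laws that we import.

For $\lambda\ge0$, the exponentially tilted variable $S_{\alpha,\lambda}$ has density $e^{\lambda^\alpha-\lambda x}g_\alpha(x)$. For $\beta\ge0$, the polynomially tilted variable $T_{\alpha,\beta}$ has density proportional to $x^{-\beta}g_\alpha(x)$. We want exact generators whose expected time is bounded over all parameter values. As is customary, real arithmetic, elementary functions and independent uniform variates are available exactly and at unit cost.

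The exponential tilt is the hard case. Rejection from $S_\alpha$ takes $e^{\lambda^\alpha}$ iterations on average, and the splitting method of Hofert (2011) takes time of order $1+\lambda^\alpha$. The main result of Devroye (2009, Theorem 3) is a generator that needs at most about $8.11$ iterations on average. It nests two rejection loops, with a three-piece envelope for one coordinate and a choice between two mixtures for the other. The closest later work is that of Qu, Dassios and Zhao (2021), who use a single bivariate rejection and obtain the bound $4.2154$. They pair a gamma variate with a uniform or truncated normal angle, and select one of four envelopes by comparing constants that involve the gamma function. Grabchak (2026) lists further exact methods.

We follow Qu, Dassios and Zhao in rejecting both coordinates at once, but we bound the level sets of the bivariate density. The set at level $w$ fits in an explicit rectangle of area $(\pi+4)w$, whatever the parameters. There are then no parameter regimes to separate, no gamma functions to estimate and no rejection constant to maximize. This proves Devroye's result, with a different generator and a smaller constant (Theorem 1). The polynomial tilt follows from a known mixture identity (Theorem 2). The last section, which these two theorems do not need, recovers Devroye's representation of $T_{\alpha,\beta}$ and sharpens his bound for the Zolotarev generator.

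Drawing a level and then a uniform point of the level set is a classical device. It underlies vertical density representation (Troutt, 1991) and slice sampling (Neal, 2003). Our contribution is the rectangle.

## A generator for the exponentially tilted law

Put $t=\lambda^\alpha$ and

$$
H(u,y)=y+\lambda K(u,y)-t,\qquad (u,y)\in\Omega.
$$

By (1), for every measurable $\varphi\ge0$,

$$
\mathbf E\{\varphi(S_{\alpha,\lambda})\}
=\mathbf E\{\varphi(S_\alpha)e^{t-\lambda S_\alpha}\}
=\frac1\pi\iint_\Omega\varphi(K(u,y))\,e^{-H(u,y)}\,du\,dy. \tag{2}
$$

So $e^{-H}/\pi$ is a probability density on $\Omega$, and it suffices to apply $K$ to a pair drawn from it. Here is the complete algorithm. The exit conditions are tested from left to right.

```
set t ← λ^α
repeat  generate V1, V2, V3, V4 independent and uniform on (0,1)
        W ← −log(V1 V2)
        D ← sqrt(2 α (1−α) t W)
        U ← V3 (π+4) W / (W + 2D)
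        Y ← (1−α) t − D + V4 (W + 2D)
until   U < π  and  Y > 0  and  Y + λ K(U,Y) ≤ t + W
return  K(U,Y)
```

## Two inequalities

The first inequality controls the coordinate $u$. It is the gaussian bound of Devroye (2009), which we prove again for completeness.

LEMMA 1. *For $0<u<\pi$, we have $\log\rho(u)\ge\alpha\bar\alpha u^2/2$.*

PROOF. Euler's product for the sine gives

$$
\ell(u)\stackrel{\rm def}{=}\log\frac{u}{\sin u}=-\sum_{k\ge1}\log\left(1-\frac{u^2}{k^2\pi^2}\right)=\sum_{n\ge1}c_nu^{2n},
$$

with all $c_n>0$ and $c_1=1/6$. Hence

$$
\log\rho(u)=\ell(u)-\alpha\ell(\alpha u)-\bar\alpha\ell(\bar\alpha u)
=\sum_{n\ge1}c_n\left(1-\alpha^{2n+1}-\bar\alpha^{2n+1}\right)u^{2n}.
$$

Every term is positive. The first one is $\alpha\bar\alpha u^2/2$, because $1-\alpha^3-\bar\alpha^3=3\alpha\bar\alpha$. $\square$

The second inequality controls the coordinate $y$. It is a stability version of the arithmetic-geometric mean inequality, in the spirit of Cartwright and Field (1978). Its lower half is the quadratic estimate that Devroye uses to the left of the mode. The upper half then follows by symmetry.

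LEMMA 2. *Let $x,y,t,w\ge0$ satisfy*

$$
(x/\alpha)^\alpha(y/\bar\alpha)^{\bar\alpha}\ge t
\qquad\text{and}\qquad x+y\le t+w.
$$

*Then, with $d=\sqrt{2\alpha\bar\alpha tw}$,*

$$
\bar\alpha t-d\le y\le\bar\alpha t+d+w.
$$

PROOF. This is clear for $t=0$, so let $t>0$, which forces $x,y>0$. For the lower bound we may assume that $y=\bar\alpha t(1-\varepsilon)$ with $0<\varepsilon<1$. The first hypothesis and the binomial series, whose terms are all positive here, give

$$
x\ge\alpha t(1-\varepsilon)^{-\bar\alpha/\alpha}
\ge\alpha t\left(1+\frac{\bar\alpha}{\alpha}\,\varepsilon+\frac{\bar\alpha}{2\alpha^2}\,\varepsilon^2\right).
$$

Therefore $w\ge x+y-t\ge\bar\alpha t\varepsilon^2/(2\alpha)$. This says that $\bar\alpha t\varepsilon\le d$, that is, $y\ge\bar\alpha t-d$.

Exchanging $(x,\alpha)$ with $(y,\bar\alpha)$ changes neither the hypotheses nor $d$. Thus $x\ge\alpha t-d$ as well, and $y\le t+w-x\le\bar\alpha t+d+w$. $\square$

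## Correctness and expected time

THEOREM 1. *For every $\alpha\in(0,1)$ and $\lambda\ge0$, the algorithm returns a variate distributed as $S_{\alpha,\lambda}$. The number of iterations is geometric with mean $1+4/\pi$.*

PROOF. For $w>0$, put $d=\sqrt{2\alpha\bar\alpha tw}$ and consider the rectangle

$$
Q_w=\left[0,\frac{(\pi+4)w}{w+2d}\right]\times\left[\bar\alpha t-d,\ \bar\alpha t+d+w\right],
$$

whose area is $(\pi+4)w$. We first show that $Q_w$ contains the level set $\{(u,y)\in\Omega:H(u,y)\le w\}$.

Let $(u,y)\in\Omega$ and $x=\lambda K(u,y)$. The arithmetic-geometric mean inequality and the definition of $K$ give

$$
x+y\ge(x/\alpha)^\alpha(y/\bar\alpha)^{\bar\alpha}=t\rho(u). \tag{3}
$$

By Lemma 1, $\rho(u)\ge1+\alpha\bar\alpha u^2/2$, so that

$$
H(u,y)=x+y-t\ge\alpha\bar\alpha tu^2/2\ge0. \tag{4}
$$

Suppose that $H(u,y)\le w$. Since $\rho\ge1$, Lemma 2 applies and puts $y$ in the required interval. By (4), $u^2d^2=2\alpha\bar\alpha tu^2w\le4w^2$. Together with $u<\pi$, this gives

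$$
u(w+2d)\le\pi w+4w.
$$

Hence $(u,y)\in Q_w$.

In one iteration, $W$ has density $we^{-w}$, and given $W$, the pair $(U,Y)$ is uniform on $Q_W$. So $(W,U,Y)$ has density $e^{-w}/(\pi+4)$ on the set $\{w>0,\ (u,y)\in Q_w\}$. The iteration succeeds when $(U,Y)\in\Omega$ and $H(U,Y)\le W$. By the inclusion just proved and the fact that $H\ge0$, for every Borel set $B\subseteq\Omega$,

$$
\mathbf P\{\text{success},\ (U,Y)\in B\}
=\iint_B\int_{H(u,y)}^\infty\frac{e^{-w}}{\pi+4}\,dw\,du\,dy
=\frac{\pi}{\pi+4}\iint_B\frac{e^{-H(u,y)}}{\pi}\,du\,dy.
$$

Each iteration thus succeeds with probability $\pi/(\pi+4)$, and the accepted pair has density $e^{-H}/\pi$. The theorem follows from (2). $\square$

REMARK 1. Scaling explains why rectangles of area proportional to $w$ are the right choice. Displaying the dependence on $\lambda$, we have $cH_\lambda(u,y)=H_{c^{1/\alpha}\lambda}(u,cy)$ for all $c>0$. So (2) gives $\iint_\Omega e^{-cH}=\pi/c$. By the uniqueness of Laplace transforms, the level set $\{H\le w\}$ has area exactly $\pi w$. $\square$

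## The polynomially tilted law

Let $G_a$ denote a gamma random variable of shape $a>0$. Gamma variates can be generated in expected time bounded uniformly over $a>0$ (Devroye, 1986, Chapter IX). The mixture identity behind the next theorem is known: see Pitman and Yor (1997), and Favaro, Nipoti and Teh (2016) for its use in simulation.

THEOREM 2. *Let $\alpha\in(0,1)$ and $\beta\ge0$. Generate $\Lambda=G_{\beta/\alpha}^{1/\alpha}$, with $\Lambda=0$ if $\beta=0$, and run the algorithm with $\lambda=\Lambda$. The output is distributed as $T_{\alpha,\beta}$. The cost is at most one gamma variate and, on average, $1+4/\pi$ iterations.*

PROOF. The cost and the case $\beta=0$ follow from Theorem 1. For $\beta>0$, the density of $\Lambda$ is proportional to $\lambda^{\beta-1}e^{-\lambda^\alpha}$. The density of the output is therefore proportional to

$$
\int_0^\infty\lambda^{\beta-1}e^{-\lambda^\alpha}\,e^{\lambda^\alpha-\lambda x}g_\alpha(x)\,d\lambda=\Gamma(\beta)\,x^{-\beta}g_\alpha(x).\qquad\square
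$$

Both tilted families now have exact and uniformly fast generators.

## Zolotarev's distribution revisited

Devroye reaches $T_{\alpha,\beta}$ through the Zolotarev variable $Z_{\alpha,b}$, $b\ge0$. In our notation, its density on $(0,\pi)$ is $\rho^{-b}/I$, where $I=\int_0^\pi\rho(u)^{-b}\,du$. His Theorem 1 states that

$$
T_{\alpha,\beta}\stackrel{\mathcal L}{=}K\left(Z_{\alpha,b},\,G_{1+b\bar\alpha}\right),\qquad b=\beta/\alpha,
$$

with independent arguments. As noted by Lihn (2026, Proposition 2.4), this follows at once from (1): the tilted joint density is proportional to $K(u,y)^{-\beta}e^{-y}$, and hence to the product $\rho(u)^{-b}\cdot y^{b\bar\alpha}e^{-y}$.

Put $s=\sqrt{2\pi b\alpha\bar\alpha}$. By Lemma 1, $\rho^{-b}$ lies below the constant $1$ on $(0,\pi)$, and also below the curve $e^{-b\alpha\bar\alpha u^2/2}$, $u>0$. These envelopes have areas $\pi$ and $\pi/s$. Devroye generates $Z_{\alpha,b}$ by rejection from the one of smaller area, so his expected number of iterations is

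$$
R(\alpha,b)=\frac{\pi}{I\max(1,s)}\ge1.
$$

His Theorem 2, proved with Stirling bounds, says that $R(\alpha,b)\le e^3\sqrt{1+2\pi}/\sqrt{4\pi}\approx15.3$, and that $R(\alpha,b)\to1$ as $b\to\infty$ for fixed $\alpha$. Lemma 2 yields both statements.

THEOREM 3. *For all $\alpha\in(0,1)$ and $b\ge0$,*

$$
R(\alpha,b)\le\frac{1+\sqrt{1+s^2}}{\max(1,s)}\le1+\sqrt2 .
$$

*In particular, $R(\alpha,b)\to1$ whenever $b\alpha\bar\alpha\to\infty$.*

PROOF. Choose $\lambda$ so that $t=\lambda^\alpha=b+1/2$. Fix $u$, write $\rho=\rho(u)\ge1$, and put $F(y)=y+\lambda K(u,y)-t\rho$. By (3), $F\ge0$. By (3) and Lemma 2, applied with $t\rho$ in place of $t$, the set $\{y>0:F(y)\le w\}$ has measure at most $w+2\sqrt{2\alpha\bar\alpha t\rho w}$. Writing $e^{-F}=\int_F^\infty e^{-w}\,dw$, we obtain

$$
\int_0^\infty e^{-F(y)}\,dy
\le\int_0^\infty e^{-w}\left(w+2\sqrt{2\alpha\bar\alpha t\rho w}\right)dw
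=1+\sqrt{2\pi\alpha\bar\alpha t\rho}
\le\left(1+\sqrt{1+s^2}\right)\sqrt\rho.
$$

The last step uses $2\pi\alpha\bar\alpha t=s^2+\pi\alpha\bar\alpha\le s^2+1$. Now $H=F+t(\rho-1)\ge F+t\log\rho$, so integration over $u$ gives

$$
\pi=\iint_\Omega e^{-H}
\le\left(1+\sqrt{1+s^2}\right)\int_0^\pi\rho(u)^{1/2-t}\,du
=\left(1+\sqrt{1+s^2}\right)I.
$$

This is the first inequality. The resulting bound is largest at $s=1$ and tends to one as $s\to\infty$. $\square$
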